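\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Sharp exponents for the time horizon barrier]{The Time Horizon Barrier for SA-NODEs:\\ Sharp Exponents and the Value of a Data Reset}
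\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the width of a semi-autonomous neural ordinary differential equation (SA-NODE) must grow with the horizon $T$ when the learned field obeys a fixed Lipschitz bound. In dimension $d\geq2$, for targets with a bounded reachable tube and Lyapunov exponent $\lambda$, the worst-case width is $e^{(\kappa\lambda+o(1))T}$, where $\kappa=d/2$ for $C^2$ targets and $\kappa=2d/(d+3)$ for Barron targets. For each class, one time-periodic target witnesses the lower bound at all horizons. Both exponents are strictly smaller than those given by optimal approximation of the vector field. In particular, the known rate $P^{-1/2}$ in the width $P$ improves to $P^{-1/2-3/(2d)}$, which is sharp up to logarithms. Restarting from data on $N$ windows divides the exponent by $N$ and no more, and windows of width $P$ require $(\kappa\lambda+o(1))/\log P$ resets per unit time in the worst case. For Lipschitz-bounded learned fields, these results answer two questions of Li and Matzakos.
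\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem statement and motivation}
A longer prediction calls for a larger model. We compute how much larger for the semi-autonomous neural ODE (SA-NODE) of Li, Liu, Liverani and Zuazua \cite{LLLZ},
\begin{equation}\label{eq:sanode}
 \dot x=g(x,t):=\sum_{i=1}^{P}W_i\circ\sigma\bigl(A_i^1x+A_i^2t+B_i\bigr),\qquad x\in\R^d .
\end{equation}
Here $P\geq1$ is the width, $W_i,A_i^2,B_i\in\R^d$, $A_i^1\in\R^{d\times d}$, and both $\circ$ and the activation $\sigma$ act componentwise. With the ReLU activation, the trajectories of a sufficiently smooth target $\dot x=f(x,t)$ that start in a compact set can be approximated on $[0,T]$ with error $C_TP^{-1/2}$. The published constant $C_T$ is double exponential in $T$; see \cite{LLLZ} and \cite[\S2.1]{LM}.

Li and Matzakos \cite{LM} call this the \emph{time horizon barrier}. They avoid it by using $N$ short windows, each restarted from the true state (a \emph{data reset}). This reaches accuracy $\eps$ with total width $O(N\eps^{-2})$ \cite[Theorem~3.5]{LM}. They ask whether a single network ever needs width super-linear in $T$, and single out the learned fields with a fixed $C^2$ bound \cite[Problem~6.1]{LM}. They also ask whether Lyapunov exponents control the number of windows \cite[Problem~6.2]{LM}.

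We study both questions for learned fields whose size and Lipschitz constant are at most a fixed $\Lambda$, a weaker restriction than a $C^2$ bound. In this class we obtain upper and lower bounds with the same exponents.

\subsection{Main results}
Let $d\geq2$. Consider a target with a bounded reachable tube and Lyapunov exponent $\lambda$, and set
\[
 \kappa=\frac d2\quad\text{for $C^2$ targets},\qquad
 \kappa=\frac{2d}{d+3}\quad\text{for Barron targets}.
\]
Section~\ref{sec:prelim} defines these classes. Both contain the targets of \cite[Theorem~3.5]{LM}.

\begin{itemize}
\item \emph{Sufficient width.} At a fixed tolerance, a ReLU network of width $e^{(\kappa\lambda+o(1))T}$ tracks the target on $[0,T]$, with $\Lambda$ independent of $T$ (Corollary~\ref{cor:upper}). At a fixed horizon, Barron targets are approximated with error
\begin{equation}\label{eq:rate}
 O\bigl(P^{-\frac12-\frac3{2d}}\log^CP\bigr)
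\end{equation}
(Theorem~\ref{thm:upper}).

\item \emph{Necessary width.} Each class contains a time-periodic target for which every ReLU or $\tanh$ network with error at most $\eps\leq\eps_0$ on a window of length $T\geq2$ satisfies
\[
 P\Lambda\;\geq\;c\,\frac{(e^{\lambda T}/\eps)^{\kappa}}{(T+\log(1/\eps))^{C}}
\]
(Theorem~\ref{thm:lower}). Thus the barrier is real, and both the exponent $\kappa\lambda$ and the power in \eqref{eq:rate} are optimal. Chaining several networks without data resets does not help.

\item \emph{The value of a reset.} For the Barron example, the least total width of $N\leq T/3$ data-restarted windows is $N(e^{\lambda T/N}/\eps)^{\kappa}$, up to logarithmic factors. For every Barron target, the budget $T\eps^{-2}$ of \cite{LM} falls to $T\eps^{-2d/(d+3)}$ times a logarithmic factor. In the plane this is $T\eps^{-4/5}$ (Corollary~\ref{cor:budget}).

\item \emph{The window count.} With well-chosen networks of width $P$, a rate of $(\kappa\lambda+o(1))/\log P$ resets per unit time suffices. On the examples, no choice of networks or partition does better (Corollary~\ref{cor:count}).
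\end{itemize}

\subsection{Novelties}
The usual route to a flow estimate is to approximate $f$ uniformly and apply Gr\"onwall's inequality. Since $f$ has $d+1$ variables, the best rates for the first step are $P^{-1/2-3/(2(d+1))}$ for Barron fields \cite{Siegel} and $P^{-2/(d+1)}$ for $C^2$ fields \cite{YZ,MSX}. Both are optimal up to logarithms. This route yields the exponents $2(d+1)/(d+4)$ and $(d+1)/2$ in place of $\kappa$.

We remove one dimension from both. For Barron targets we approximate only the integrals of $f$ along trajectories, and prove that they are about as compressible as a single time slice. For $C^2$ targets we first replace $f$ by a field that depends on time in a simple way and has almost the same step maps.

On the side of lower bounds, \cite[\S2.2]{LM} suggests looking for a target whose flow creates a large domain. Our targets are periodic and have a bounded tube, so approximating their fields to a fixed accuracy costs only polynomial width. The exponential cost arises because a long trajectory reveals exponentially fine features of the field.

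\subsection{Related works}
The closest results are those of \cite{LLLZ,LM}. The rate $P^{-1/2}$ has been extended to control-affine targets in \cite{JG}. Finite-time Lyapunov exponents are used empirically to select training windows in \cite{NX}. Metric entropy limits for recurrent approximations of fading-memory systems are studied in \cite{PHB}.

Several of our tools are borrowed. The covering of one time slice is due to Matou\v{s}ek \cite{Mat} and Siegel \cite{Siegel}, and adaptive dyadic subdivision goes back to Birman and Solomyak \cite{BS}. Our sampling lemma combines importance sampling, as in \cite{Bach}, with repeated correction of the residual, as in \cite{Krieg}. The ridge representation comes from \cite{OWSS,MSX}. Factoring a diffeomorphism into autonomous flows is a known device for neural ODEs \cite{RK}; we prove the quantitative $C^2$ version that we need.

The lower bound is a counting argument in the manner of Warren \cite{Warren}. It uses the entropy estimate of Siegel and Xu \cite{SX}, a substitution of Bartlett and Williamson \cite{BW}, and a version of the Plykin attractor \cite[\S17.2]{KH}.

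\subsection{Organization}
Section~\ref{sec:prelim} defines the least width and the target classes. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds together with their ingredients. Section~\ref{sec:resets} applies them to data resets, and Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app} contains the proofs.

\section{Preliminaries: the least width and the target classes}\label{sec:prelim}

This section introduces the quantity to be estimated and the two scales of regularity in which we estimate it.

\subsection{Windows and the least width}
Throughout, $d\geq2$ and $K\subset\R^d$ is the compact set of initial states. We write $\Psi(t;s,x)$ for the target solution that passes through $x$ at time $s$, and $\Phi(t;x):=\Psi(t;0,x)$. The flow of \eqref{eq:sanode} from time $0$ is $\widehat\Phi_g$. The cube $Q=[-R,R]^d$, with $R$ an integer, contains the $1$-neighborhood of the reachable tube $\bigcup_t\Phi(t;K)$ over the horizon considered. Put
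\[
 X_\ell:=Q\times[0,\ell],\qquad \norm{u}_{1,X}:=\sup_X|u|+\Lip_Xu,
\]
where the Lipschitz constant is taken jointly in $(x,t)$.

\begin{definition}[least width]
A field $g$ is \emph{$\Lambda$-regular} on a window of length $\ell$ if $\norm{g}_{1,X_\ell}\leq\Lambda$. We denote by $P_\Lambda(\tau,\ell,\eps)$ the least width of such a field of the form \eqref{eq:sanode} with
\[
 \bigl|\widehat\Phi_g(s;\Phi(\tau;x_0))-\Phi(\tau+s;x_0)\bigr|\leq\eps
 \qquad\text{for all }x_0\in K,\ s\in[0,\ell].
\]
\end{definition}

Regularity is a condition on the function $g$; no separate bound is imposed on its weights. A \emph{composite} uses one network on each window of a partition. Following \cite{LM}, it runs in \emph{data-IC mode} if each window starts from the true state, and in \emph{predicted-IC mode} if each window starts where the previous one ended.

\subsection{The target classes}
Let $\Omega$ be the closed unit ball of $\R^{d+2}$. For $\theta=(a,a_0,b)\in\Omega$ set
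\[
 z_\theta(x,t):=a\cdot x+a_0t+b,\qquad \sigma_\theta:=\max(z_\theta,0).
\]
The \emph{Barron norm} $\norm{f}_{\Bs(X)}$ is the least total variation of a scalar or $\R^d$-valued measure $\mathfrak m$ on $\Omega$ with $f=\int\sigma_\theta\,d\mathfrak m$ on $X$. By homogeneity, a substitution $y\mapsto Ay+y_0$ multiplies the norm on $\R^{d+1}$ by at most $1+\norm A+|y_0|$.

\begin{definition}[types and exponents]\label{def:types}
Let the reachable tube over $[0,\infty)$ be bounded. On $Q\times[0,\infty)$, let $f$ be bounded and Lipschitz, with $D_xf$ uniformly continuous.
\begin{enumerate}
\item[(i)] The target is \emph{of type $C^r$}, for an integer $r\geq2$, if its derivatives up to order $r$ are continuous and bounded there. We then set $\kappa:=d/r$.
\item[(ii)] It is \emph{of type $\Bs$} if $\sup_{\tau\geq0}\norm{f(\cdot,\tau+\cdot)}_{\Bs(X_\ell)}$ is bounded by a polynomial in $\ell$. We then set $\kappa:=2d/(d+3)$.
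\end{enumerate}
Its \emph{Lyapunov exponent} is the following limit, which exists by subadditivity:
\[
 \lambda:=\lim_{\ell\to\infty}\frac1\ell\log^+\sup_{\tau\geq0,\ x\in\Phi(\tau;K)}\norm{D_x\Psi(\tau+\ell;\tau,x)}.
\]
\end{definition}

After a cutoff near the tube, a target satisfying \cite[Assumptions~3.1--3.3]{LM} is of types $C^2$ and $\Bs$. This follows from the Sobolev embedding, the embedding $H^{(d+4)/2}\subset\Bs$ of \cite[Theorem~1]{MSX}, and a rescaling of time. Conversely, after a cutoff, type $C^r$ with $r\geq d/2+3$ implies those assumptions.

We use the following standard formula in both halves of the paper.

\begin{lemma}[ridge representation]\label{lem:ridge}
Let $\sigma$ be the ReLU and $\varphi$ a real Schwartz function on $\R^{d+1}$. Then
\[
 \varphi(y)=\int_{\mathbb S^d}\int_\R\sigma(\omega\cdot y-b)\,w_\varphi(\omega,b)\,db\,d\omega,
 \qquad
 w_\varphi(\omega,b):=\frac{-1}{2(2\pi)^{d+1}}\int_\R\hat\varphi(s\omega)|s|^{d+2}e^{isb}\,ds .
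\]
Moreover $\iint w_\varphi^2=c_d\int|\zeta|^{d+4}|\hat\varphi(\zeta)|^2d\zeta$, and $\norm{\varphi}_{\Bs(\R^{d+1})}$ is bounded in terms of finitely many Schwartz seminorms of $\varphi$.
\end{lemma}

Appendix~\ref{app:ridge} recalls the short proof.

\section{The upper bounds}\label{sec:upper}

In this section $\sigma$ is the ReLU. Theorem~\ref{thm:upper} is a finite-horizon statement, and Corollary~\ref{cor:upper} converts it into a growth rate.

\subsection{Setting and main theorem}
We separate the sensitivity of the flow from all other data, which enter only polynomially.

\begin{assumption}[sensitivity]\label{asm}
Let $T\geq1$, $S\geq3$ and $M\geq\max\{2,R,T\}$. Any two target solutions $y,y'$ that stay within $1/M$ of one trajectory $\Phi(\cdot;x_0)$, $x_0\in K$, on an interval $[s,t]\subset[0,T]$ satisfy $|y(t)-y'(t)|\leq S\,|y(s)-y'(s)|$.
\end{assumption}

If $f$ is $L$-Lipschitz in $x$, one may take $S=3e^{LT}$.

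\begin{theorem}[sufficient width]\label{thm:upper}
Let Assumption~\ref{asm} hold, and let $1\leq B\leq M$ and $0<\eps\leq1$. The following hold with $C$ depending only on $d$.
\begin{enumerate}
\item[(i)] If $\norm f_{1,X_T}\leq B$ and $\norm f_{\Bs(X_T)}\leq M$, then for $\Lambda=B+1$,
\[
 P_\Lambda(0,T,\eps)\leq\bigl(M\log(S/\eps)\bigr)^C(S/\eps)^{2d/(d+3)} .
\]
\item[(ii)] If $\norm f_{C^2(X_T)}\leq B$ and $1/\eps\leq M$, then for $\Lambda=CB^2/\eps$,
\[
 P_\Lambda(0,T,\eps)\leq(M\log S)^C\,S^{d/2}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[growth rate]\label{cor:upper}
Let the target be of type $\Bs$ or $C^2$, and let $0<\eps\leq1$. There is $\Lambda_0$, independent of $\eps$ for type $\Bs$, such that for $\Lambda\geq\Lambda_0$,
\[
 \limsup_{\ell\to\infty}\frac1\ell\log\sup_{\tau\geq0}P_\Lambda(\tau,\ell,\eps)\leq\kappa\lambda .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:upper}. At fixed $T$, part (i) gives \eqref{eq:rate}.

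\begin{remark}[growing tubes]
Theorem~\ref{thm:upper} allows $R$ to grow with $T$. A field with a global $C^2$ bound has $R=O(T)$, so width $T^Ce^{dLT/2}$ suffices for it at a fixed tolerance and large $T$.
\end{remark}

\subsection{Compression and sampling}\label{ssec:tools}
The proof selects neurons at random, after removing a low-dimensional part of the quantities to be matched. Here and in Appendices~\ref{app:sample}--\ref{app:upper}, the free parameter $n\geq2^d$ is a power of $2^d$, and
\[
 a\lesssim b\quad\text{means}\quad a\leq(M\log n)^Cb\quad\text{with $C$ depending only on $d$.}
\]
Given a probability measure $\mu$ on $\Omega$, unmarked norms and inner products of functions on $\Omega$ are those of $L^2(\mu)$.

\begin{definition}[compressible family]
A family $\Fs\subset C(\Omega)$ is \emph{$\delta$-compressible} if there are a subspace $V\subset L^2(\mu)$ with $\dim V\lesssim n$ and a function $G\geq0$ with $\norm G\lesssim\delta\sqrt n$ such that every $\psi\in\Fs$ has a decomposition
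\[
 \psi=v+E,\qquad v\in V,\qquad \norm E\lesssim\delta,\qquad |E|\leq G\quad\mu\text{-a.e.}
\]
\end{definition}

\begin{lemma}[sampling]\label{lem:sample}
Let $\Fs$ be $\delta$-compressible, with $\delta\geq1/n$. Suppose that, in the uniform norm, its elements are $\lesssim1$ and it has an $n^{-2}$-net of size $\lesssim n^{2d+2}$. For every $w\in L^2(\mu)$ there is a signed measure $\nu$, consisting of $\lesssim n$ atoms, such that $\xi:=\nu-w\mu$ satisfies
\[
 \sup_{\psi\in\Fs}\Bigl|\int\psi\,d\xi\Bigr|\lesssim\norm w\,\delta n^{-1/2},
 \qquad
 \Bigl\|\int\sigma_\theta\,d\xi\Bigr\|_{1,X_T}\lesssim\norm w\,n^{-1/2}.
\]
\end{lemma}

Divide $[0,T]$ into $J$ equal steps $I_k=[t_k,t_{k+1}]$ of length $\Delta$, and put $Q':=[-R+\frac12,R-\frac12]^d$. The next result is the core of Theorem~\ref{thm:upper}(i). Its exponent is that of $d$ variables, although the family has $d+1$ parameters.

\begin{proposition}[trajectory integrals]\label{prop:traj}
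Suppose that $\norm f_{1,X_T}\leq M$ and that $f=\int w\,\sigma_\theta\,d\mu$ on $X_T$, where $w:\Omega\to\R^d$ and $|w|\leq M$. Let $J=\lceil4MT\rceil$. Then the functions
\begin{equation}\label{eq:tests}
 \theta\mapsto\int_{t_k}^t\sigma_\theta\bigl(\Psi(s;t_k,x),s\bigr)\,ds,
 \qquad 0\leq k<J,\quad x\in Q',\quad t\in I_k,
\end{equation}
form an $n^{-3/(2d)}$-compressible family.
\end{proposition}

For part (ii) we need fields in which space and time separate. Fix, for the rest of the paper, a smooth bump $\chi_0\geq0$ supported in $(0,\frac12)$, with integral one and $|\hat\chi_0(s)|\leq Ce^{-c\sqrt{|s|}}$. A rescaling of $\exp(-1/(1-t^2))$ has these properties.

\begin{lemma}[separated fields]\label{lem:sep}
Let $u:\R^d\to\R$ be supported in $Q$, with $\norm u_{C^2}\lesssim1$. Let $\chi(t)=\rho^{-1}\chi_0((t-t_*)/\rho)$, with $1\lesssim\rho\leq1$. There is a scalar ReLU network $g(x,t)$ with $\lesssim n$ neurons such that
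\[
 \sup_{X_T}|g-\chi u|\lesssim n^{-2/d},\qquad \norm{g-\chi u}_{1,X_T}\lesssim n^{-1/(2d)} .
\]
\end{lemma}

These three results are proved in Appendices~\ref{app:sample}--\ref{app:sep}.

\section{The lower bounds}\label{sec:lower}

This section shows that the exponents of Section~\ref{sec:upper} cannot be lowered. For each type we construct one target that is hard on every window of length at least $2$.

\subsection{Main theorem}

\begin{theorem}[necessary width]\label{thm:lower}
Fix $d\geq2$ and one of the types $\Bs$ or $C^r$, $r\geq2$. There are a compact set $K$, constants $c,C,\eps_0>0$, and a globally Lipschitz, $1$-periodic target of that type, with Lyapunov exponent $\lambda=\log(3+2\sqrt2)$, such that the following hold.
\begin{enumerate}
\item[(i)] On every window of length $\ell\geq1$, Assumption~\ref{asm} holds with $S=C\ell^2e^{\lambda\ell}$.
\item[(ii)] For the ReLU and for $\tanh$, and for all $\tau\geq0$, $\ell\geq2$, $\Lambda\geq1$ and $0<\eps\leq\eps_0$,
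\begin{equation}\label{eq:lower}
 P_\Lambda(\tau,\ell,\eps)\geq\frac c\Lambda\,\frac{(e^{\lambda\ell}/\eps)^\kappa}{(\ell+\log(1/\eps))^C}.
\end{equation}
\item[(iii)] The same bound holds for the total width of any predicted-IC composite with $\Lambda$-regular pieces that starts from the true state at time $\tau$ and has error at most $\eps$ on $[\tau,\tau+\ell]$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. For types $\Bs$ and $C^2$, the ReLU, $\eps\leq\eps_0$ and $\Lambda\geq\Lambda_0$, it combines with Corollary~\ref{cor:upper} to give
\[
 \lim_{T\to\infty}\frac1T\log P_\Lambda(0,T,\eps)=\kappa\lambda .
\]
Rescaling time produces any other value $\lambda>0$.

\subsection{The construction}
During the first half of each period, the target slightly displaces the points of a small ball. During the second half it applies a fixed chaotic map, whose iterates magnify the displacement. Three lemmas provide the map, a large supply of displacements, and a count of the available networks.

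\begin{lemma}[the reference system]\label{lem:plykin}
Let $\lambda=\log(3+2\sqrt2)$. There is a smooth $1$-periodic field $f_0$ on $\R^d$, vanishing for $t\in[0,\frac12]$, whose period map $F$ has the following properties, for some compact $K$, some open ball $U$ and some $c_0,C>0$.
\begin{enumerate}
\item[(a)] $F(K)\subset K$; $U\subset F^i(K)$ for $i\geq0$; and $F^i(U)\cap U=\emptyset$ for $i\neq0$.
\item[(b)] Every compact set $K'$ has a bounded forward orbit, and $\norm{DF^i}\leq C_{K'}(1+i)e^{\lambda i}$ on $K'$ for $i\geq0$. At some fixed point in $K$, $DF$ has the eigenvalue $e^\lambda$.
\item[(c)] Let $m\geq1$, and let $x,x'\in U$ differ only in the first coordinate. If $|F^ix-F^ix'|\leq\eta\leq c_0$ for $1\leq i\leq m$, then $|x-x'|\leq C\eta e^{-\lambda m}$.
\end{enumerate}
\end{lemma}

For $h:\R^d\to\R$, let $\norm h_*:=\norm h_{C^r}$ for type $C^r$, and let $\norm h_*:=\norm h_{C^1}+\norm{\chi_0(t)h(x)}_{\Bs(\R^{d+1})}$ for type $\Bs$.

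\begin{lemma}[many small displacements]\label{lem:pack}
For all small $\eta>0$ there are at least $\exp(\eta^{-\kappa}\log^{-C}(1/\eta))$ smooth functions $h$, supported in $\{|x|<2\}$, with $\norm h_*\leq1$ and $\norm h_\infty\leq2\eta$, whose mutual uniform distances are at least $\eta$.
\end{lemma}

\begin{lemma}[few regular networks]\label{lem:count}
Let $P,\Lambda,\ell,m$ be positive integers. Consider the ReLU and the $\tanh$ composites on $[0,\ell]$ of total width at most $P$ whose pieces are $\Lambda$-regular. Their fields can be divided into at most $(2P\Lambda\ell m)^{CP}$ classes so that any two fields in one class satisfy
\[
 \int_0^\ell\sup_{x\in Q}|g(x,t)-g'(x,t)|\,dt\leq\frac{C\Lambda(\ell+P)}m .
\]
Here $C$ depends only on $d$ and $R$.
\end{lemma}

The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Scope}
Estimate \eqref{eq:lower} bounds the product $P\Lambda$. It keeps its exponent when $\Lambda=e^{o(T)}$, but becomes empty once $\Lambda\geq e^{\kappa\lambda T}$ at fixed $\eps$. It therefore answers \cite[Problem~6.1]{LM} affirmatively for regular learned fields, including $\tanh$ fields with a fixed $C^2$ bound on $X_T$. We make no claim for unrestricted fields. The matching upper bounds use the ReLU, and they assert that good networks exist, not that training finds them.

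\section{Consequences for data resets}\label{sec:resets}

The preceding bounds hold uniformly in the starting time, so they also determine what a data-IC composite can achieve. In this section all networks are ReLU networks that are $\Lambda$-regular on their windows, for a fixed $\Lambda\geq\Lambda_0$.

\begin{corollary}[optimal budget]\label{cor:budget}
For every target of type $\Bs$, $T\geq1$ and $\eps\leq\frac13$, some data-IC composite with $\lceil T\rceil$ windows has error at most $\eps$ and total width at most $CT\eps^{-2d/(d+3)}\log^C(1/\eps)$.

For the type-$\Bs$ target of Theorem~\ref{thm:lower}, let $\eps\leq\eps_0$, $N\leq T/3$ and $Z:=e^{\lambda T/N}/\eps$. The least total width $P_{\mathrm{total}}$ of a data-IC composite with $N$ windows and error at most $\eps$ satisfies
\[
 cNZ^\kappa\log^{-C}Z\leq P_{\mathrm{total}}\leq CNZ^\kappa\log^CZ .
\]
\end{corollary}

\begin{corollary}[window count]\label{cor:count}
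Fix a target of type $\Bs$ or $C^2$ and a tolerance $\eps\leq1$. Let $N(T,P)$ be the least number of windows in a data-IC composite on $[0,T]$ with error at most $\eps$ and width at most $P$ per window. As $P\to\infty$, uniformly in $T$,
\begin{equation}\label{eq:count}
 N(T,P)\leq\bigl(\kappa\lambda+o(1)\bigr)\frac T{\log P}+1 .
\end{equation}
For the targets of Theorem~\ref{thm:lower} and $\eps\leq\eps_0$, also $N(T,P)\geq(\kappa\lambda-o(1))T/\log P$.
\end{corollary}

Appendix~\ref{app:resets} proves both corollaries.

\begin{remark}[the adaptive rule]
The crossing rule of \cite[\S3.2]{LM} ends a window when its error first exceeds $\eps$. The networks used for \eqref{eq:count} are available at every starting time and remain accurate for a prescribed duration. With them, the rule obeys \eqref{eq:count} without a minimum window length. This is the Lyapunov law sought in \cite[Problem~6.2]{LM}, for well-chosen networks and for the two classes considered here.
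\end{remark}

\section{Conclusions and perspectives}\label{sec:concl}

\subsection{Conclusions}
For regular learned fields the time horizon barrier is a single exponential. Its worst-case exponent is the Lyapunov exponent multiplied by an approximation exponent in $d$ variables. Partitioning the horizon leaves this exponent unchanged unless the windows are restarted from data. With $N$ restarted windows it is divided by $N$.

\subsection{Perspectives}
Two natural refinements are not covered by our arguments.

\begin{problem}[smoother targets]
For type $C^r$ with $r>2$, Theorem~\ref{thm:lower} gives the exponent $d\lambda/r$. Determine for which $r$ it is attained by regular ReLU networks.
\end{problem}

\begin{problem}[the tolerance for $C^2$ targets]
The power of $1/\eps$ in Theorem~\ref{thm:upper}(ii) is not optimized. Decide whether width $(S/\eps)^{d/2}$ suffices, up to logarithms, with $\Lambda$ independent of $\eps$.
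\end{problem}

\appendix
\section{Proofs}\label{app}

The proofs below treat the upper bounds first, then the lower bounds, and finally the two corollaries on resets.

\subsection{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}
Fourier inversion in polar coordinates gives $\varphi(y)=\int_{\mathbb S^d}q_\omega(\omega\cdot y)\,d\omega$, where
\[
 q_\omega(b)=\frac1{2(2\pi)^{d+1}}\int_\R\hat\varphi(s\omega)|s|^de^{isb}\,ds,\qquad q_\omega''=w_\varphi(\omega,\cdot).
\]
The function $|s|^{d+2}$ is $C^3$. Three integrations by parts therefore give $|w_\varphi(\omega,b)|\leq C_\varphi(1+|b|)^{-3}$, with $C_\varphi$ controlled by Schwartz seminorms. The function $q_\omega-\int\sigma(\cdot-b)q_\omega''(b)\,db$ is affine and tends to zero at $-\infty$, so it vanishes. This proves the representation. The Barron norm is at most $\iint(1+|b|)|w_\varphi|$, and the $L^2$ identity is Plancherel's theorem in $b$. \qed

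\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
A random sample is accurate on the small residuals $E$. Its error on $V$ defines a new weight of half the size, which is sampled in turn.

\emph{Step 1: normalization.} Choose $n\leq n'\lesssim n$ and $\delta\leq\delta'\lesssim\delta$ such that $\dim V\leq n'$, $\norm G\leq\delta'\sqrt{n'}$, and all residuals satisfy $\norm E\leq\delta'$. Let $\Pi$ be the orthogonal projection onto $V$, and let $(e_i)$ be an orthonormal basis of $V$. Set
\[
 \Gamma:=1+G/\delta'+\Bigl(\sum_ie_i^2\Bigr)^{1/2},\qquad\text{so that}\qquad\norm\Gamma\leq3\sqrt{n'}.
\]
Call a function \emph{admissible} if its norm is at most $1$ and its modulus is at most $\Gamma$ almost everywhere. By Cauchy--Schwarz, every element of the unit ball of $V$ is admissible. So is $(\psi-\Pi\psi)/\delta'=(E-\Pi E)/\delta'$ for $\psi\in\Fs$.

Let $\Fs_0\subset\Fs$ be the given net. Let $\mathcal D$ be the class of functions $\theta\mapsto\theta_i\one_{\{\theta\cdot\zeta>0\}}$, with $1\leq i\leq d+2$ and $\zeta\in\R^{d+2}$. Half-spaces form a Vapnik--Chervonenkis (VC) class. Hence $\mathcal D$ has $\eta$-nets of size $(C/\eta)^C$ in $L^2$ of every probability measure \cite[Theorem~2.6.4]{VW}. Let $\mathcal D_0\subset\mathcal D$ be such a net in $L^2(\mu)$ for $\eta=n^{-1/2}$.

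\emph{Step 2: one round.} Given $0\neq u\in L^2(\mu)$, draw $m$ independent points $\theta^{(j)}$ from the probability measure $\rho\mu$, where
\[
 \rho:=\frac12\Bigl(\frac{u^2}{\norm u^2}+\frac{\Gamma^2}{\norm\Gamma^2}\Bigr).
\]
Set
\[
 \nu_u:=\frac1m\sum_{j=1}^m\frac u\rho(\theta^{(j)})\,\delta_{\theta^{(j)}},\qquad
 Z(\psi):=\int\psi\,d\nu_u-\langle\psi,u\rangle .
\]
For admissible $\psi$, the random variable $\psi u/\rho$ has mean $\langle\psi,u\rangle$ and second moment at most $2\norm u^2$. Since $\rho\geq|u|\Gamma/(\norm u\norm\Gamma)$, it is bounded by $3\sqrt{n'}\norm u$. Bernstein's inequality shows that
\begin{equation}\label{eq:bern}
 |Z(\psi)|\leq\frac{\norm u}{2\sqrt{n'}}
\end{equation}
fails with probability at most $2e^{-m/(24n')}$. Choose $n'\leq m\lesssim n$ so large that, with probability at least $3/4$, \eqref{eq:bern} holds simultaneously for all $e_i$, all $(\psi-\Pi\psi)/\delta'$ with $\psi\in\Fs_0$, and all $\Pi\psi$ with $\psi\in\mathcal D_0$.

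The class $\{\psi u/\rho:\psi\in\mathcal D\}$ has polynomial uniform covering numbers relative to the envelope $|u|/\rho$, whose second moment is at most $2\norm u^2$. The maximal inequality for such classes \cite[Theorem~2.14.1]{VW} gives $\mathbb E\sup_{\mathcal D}|Z|\leq C\norm u\,m^{-1/2}$. Also $\mathbb E|\nu_u|(\Omega)\leq\norm u$. By Markov's inequality we may fix a sample for which the listed cases of \eqref{eq:bern} hold, together with
\[
 \sup_{\mathcal D}|Z|\leq C\norm u\,n^{-1/2},\qquad|\nu_u|(\Omega)\leq4\norm u .
\]

Put $u':=-\sum_iZ(e_i)e_i$. Then $\norm{u'}\leq\norm u/2$ and $\langle\psi,u'\rangle=-Z(\Pi\psi)$, so
\begin{equation}\label{eq:round}
 \int\psi\,d(\nu_u+u'\mu-u\mu)=Z(\psi)-Z(\Pi\psi).
\end{equation}
For $\psi\in\Fs_0$, the right side has modulus at most $\delta'\norm u\,n^{-1/2}$. For $\psi\in\mathcal D$, its modulus is at most $C\norm u\,n^{-1/2}$, because $\langle\psi,u'\rangle$ changes by at most $\norm u\,n^{-1/2}$ when $\psi$ is replaced by its neighbor in $\mathcal D_0$.

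\emph{Step 3: iteration.} Start from $u_0=w$ and set $u_{j+1}=u_j'$, for $2\log_2n$ rounds or until $u_j=0$. Let $\nu=\sum_j\nu_{u_j}$. It has $\lesssim n$ atoms and total variation at most $8\norm w$. The identities \eqref{eq:round} telescope, and the last weight has norm at most $n^{-2}\norm w$. This proves the first estimate on $\Fs_0$. It extends to $\Fs$, since $|\xi|(\Omega)\leq9\norm w$.

The same sum gives $\sup_{\mathcal D}|\int\psi\,d\xi|\leq C\norm w\,n^{-1/2}$. Integrating along segments shows that $\zeta\mapsto\int\sigma(\theta\cdot\zeta)\,d\xi$ is $C\norm w\,n^{-1/2}$-Lipschitz on $\R^{d+2}$. It vanishes at $0$, and taking $\zeta=(x,t,1)$ gives the second estimate. \qed

\subsection{Proof of Proposition~\ref{prop:traj}}\label{app:traj}
Since $J\lesssim1$, it suffices to treat one step $I_k$ and then add the subspaces and the envelopes $G$. Write $\gamma_x(s):=\Psi(s;t_k,x)$. For $x\in Q'$ and $s\in I_k$ this point lies in $Q$, and $x\mapsto\gamma_x(s)$ is bi-Lipschitz with constant $e^{1/4}$. Put $\alpha:=3/(2d)$. A trace argument applies when $\alpha\leq\frac12$, and the plane is handled by adaptive subdivision.

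\emph{Case $d\geq3$, Step 1: one time slice.} Fix $s$ and $h\in(0,1]$. The sets $\{\theta:z_\theta(x,s)>0\}$, $x\in Q$, have VC dimension at most $d$. By Haussler's theorem \cite{Haussler}, for any probability measure they have an $h$-net of size $Ch^{-d}$ in the symmetric difference metric.

Apply this to $\frac12(\mu+\mu_0)$, where $\mu_0$ is uniform on $\Omega\cap\{a_0=0\}$. The $\mu_0$-distance between the sets belonging to $x$ and $x'$ is proportional to the angle between $(x,1)$ and $(x',1)$, and so is $\gtrsim|x-x'|$. We obtain $Ch^{-d}$ centers with the following property. Each $x\in Q$ has a center $x'$ such that $|x-x'|\lesssim h$ and the two sets differ in $\mu$-measure at most $h$. The function
\[
 \theta\mapsto\sigma_\theta(x,s)-z_\theta(x,s)\one_{\{z_\theta(x',s)>0\}}
\]
vanishes off the symmetric difference and is bounded by $|x-x'|$. Its norm is therefore $\lesssim h^{3/2}$. For a fixed center, the subtracted term ranges in a space of dimension at most $d+1$.

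Take $h=2^{-j/d}$ for $0\leq j\leq j_*:=\log_2n$. This gives spaces $V_{j,s}$ of dimension at most $C2^j$, which we may take increasing in $j$, and elements $v_j(x,s)\in V_{j,s}$ with
\[
 \norm{\sigma_\cdot(x,s)-v_j(x,s)}\lesssim2^{-j\alpha},\qquad
 \sup_\Omega|\sigma_\cdot(x,s)-v_j(x,s)|\lesssim1 .
\]
Rounding $s$ to a multiple of $1/n$ changes $\sigma_\theta(x,s)$ by at most $1/n$. We may thus assume that $V_{j,s}$ is piecewise constant in $s$ and that $v_j$ is measurable.

\emph{Step 2: averaging the slices.} Let $\Pi_{j,s}$ be the orthogonal projection onto $V_{j,s}$, and define the positive finite-rank operator
\[
 \mathcal T:=\int_{I_k}\sum_{j=0}^{j_*}4^{-j\alpha}\,\Pi_{j,s}\,ds .
\]
Since $\alpha\leq\frac12$, its trace is at most $C\sum_j2^{j(1-2\alpha)}\lesssim n^{1-2\alpha}$.

Given a function $\psi$ of the form \eqref{eq:tests}, let $\psi':=\int_{t_k}^tv_{j_*}(\gamma_x(s),s)\,ds$. Then $\norm{\psi-\psi'}\lesssim n^{-\alpha}$ and $|\psi-\psi'|\lesssim1\leq n^{1/2-\alpha}$. With $v_{-1}=0$, the increment $v_j-v_{j-1}$ lies in $V_{j,s}$ and has norm $\lesssim2^{-j\alpha}$. By Cauchy--Schwarz, for every $u\in L^2(\mu)$,
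\[
 |\langle\psi',u\rangle|\lesssim\int_{I_k}\sum_{j=0}^{j_*}2^{-j\alpha}\norm{\Pi_{j,s}u}\,ds\lesssim\langle\mathcal Tu,u\rangle^{1/2}.
\]
Let $\varsigma_1\geq\varsigma_2\geq\cdots$ be the positive eigenvalues of $\mathcal T$, with orthonormal eigenfunctions $e_i$. The last display says that $\psi'=\sum_ic_i\varsigma_i^{1/2}e_i$ with $\sum_ic_i^2\lesssim1$.

Let $V$ be the span of the $e_i$ with $i\leq n$. The remaining part of $\psi'$ has norm $\lesssim(\operatorname{tr}\mathcal T/n)^{1/2}\lesssim n^{-\alpha}$. Pointwise it is $\lesssim(\sum_i\varsigma_ie_i^2)^{1/2}$, a function of norm $(\operatorname{tr}\mathcal T)^{1/2}\lesssim n^{1/2-\alpha}$. This proves compressibility for $d\geq3$.

\emph{Case $d=2$, Step 1: one square.} Let $q$ be a dyadic subsquare of $Q'$, with side $h$ and center $x_q$. For $s\in I_k$ and an interval $I\subset I_k$, put
\[
 E_{q,s}:=\{\theta:|z_\theta(\gamma_{x_q}(s),s)|<|a|h\},\qquad
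 p_I(q):=\frac1{|I|}\int_I\mu(E_{q,s})\,ds .
\]
As $q$ runs over the squares of side $h$, the points $\gamma_{x_q}(s)\in Q$ are $e^{-1/4}h$-separated. Only $\lesssim1/h$ of them lie within $h$ of a given line. Hence
\begin{equation}\label{eq:zone}
 \sum_{q\text{ of side }h}p_I(q)\lesssim1/h .
\end{equation}

For $x\in q$, the difference $y(s):=\gamma_x(s)-\gamma_{x_q}(s)$ satisfies $|y(s)|<h$. Therefore
\begin{equation}\label{eq:lin}
 \bigl|\sigma_\theta(\gamma_x,s)-\sigma_\theta(\gamma_{x_q},s)-\one_{\{z_\theta(\gamma_{x_q},s)>0\}}\,a\cdot y\bigr|\leq h\,\one_{E_{q,s}}(\theta).
\end{equation}
Integrating against $w\,d\mu$ gives $|\dot y-A_q(s)y|\leq Mh\,\mu(E_{q,s})$, for a matrix $A_q(s)$ of norm at most $M$ that does not depend on $x$. By Gr\"onwall's inequality, $y(s)$ differs from a linear function of $x-x_q$ by $\lesssim h\,p_{I_k}(q)$.

Insert this in \eqref{eq:lin} and integrate over $I$. For $x\in q$, the function $\theta\mapsto\int_I\sigma_\theta(\gamma_x(s),s)\,ds$ is then an element of a space of dimension at most three, depending only on $(I,q)$, plus a residual $E$ with
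\[
 |E|\lesssim h|I|,\qquad\norm E\lesssim h|I|\,\bar p(q)^{1/2},\qquad\text{where }\bar p(q):=p_I(q)+p_{I_k}(q)+h .
\]

\emph{Step 2: subdivision in space.} Fix $I$ and $\eta\in(0,1]$. Starting from $Q'$, subdivide every square with $h^2\bar p(q)>\eta^2$. Estimate \eqref{eq:zone} also holds for $\bar p$, so the number of subdivided squares of side $h$ is $\lesssim\min(h^{-2},h\eta^{-2})$. Summing over dyadic $h$, the final partition has $\lesssim\eta^{-4/3}$ squares, each with $h\leq\eta^{2/3}$. The integrals over $I$ are thus approximated from a space of dimension $\lesssim\eta^{-4/3}$, with residuals
\[
 \norm E\lesssim|I|\eta,\qquad|E|\lesssim|I|\eta^{2/3}.
\]

\emph{Step 3: subdivision in time.} Apply Step 2 to each of the $2^i$ dyadic subintervals of $I_k$ of level $i$, with $\eta=\eta_i:=2^in^{-3/4}$, for all $i\geq0$ such that $\eta_i\leq1$. The total dimension is $\lesssim\sum_i2^i\eta_i^{-4/3}\lesssim n$. Every interval $[t_k,t]$ is the union of at most one interval from each level and a remainder of length at most $2n^{-3/4}$. The total residual has norm $\lesssim n^{-3/4}$ and is pointwise $\lesssim n^{-1/2}\leq n^{-3/4}\sqrt n$. \qed

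\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
The time frequencies of $\chi u$ are small. Its high spatial frequencies are therefore carried by neurons that vary slowly in time.

\emph{Step 1: frequency decomposition.} By the decay of $\hat\chi_0$, a smooth even truncation of $\hat\chi$ to $[-\Theta,\Theta]$, for some $1\leq\Theta\lesssim1$, changes $\chi$ by at most $1/n$ in $C^1$. Call the result $\tilde\chi$.

Let $2^{j_*}=n^{1/d}$, and let $u^{(0)},\dots,u^{(j_*)}$ be the first Littlewood--Paley pieces of $u$. The frequencies of $u^{(j)}$ have modulus at most $2^{j+1}$, and at least $2^{j-1}$ if $j\geq1$. Also $\norm{u^{(j)}}_{L^2}\lesssim4^{-j}$. The remainder $u-\sum_ju^{(j)}$ is uniformly $\lesssim n^{-2/d}$, with gradient $\lesssim n^{-1/d}$. It suffices to approximate each Schwartz function $\varphi=\tilde\chi u^{(j)}$.

\emph{Step 2: the weight.} In Lemma~\ref{lem:ridge}, $w_\varphi(\omega,\cdot)$ vanishes unless the time component of $\omega$ has modulus at most $\min(1,2^{1-j}\Theta)$. This band of the sphere has measure $\lesssim2^{-j}$. Let $R':=\max_{X_T}|(x,t)|$. The part of the representation with $|b|>R'$ is affine on $X_T$ and costs two neurons.

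The rest is $\int w\,\sigma_\theta\,d\mu$, where $\mu$ is the uniform probability on the band times $[-R',R']$, scaled into $\Omega$. The $L^2$ identity of Lemma~\ref{lem:ridge} gives
\[
 \norm w^2\lesssim2^{-j}\cdot2^{j(d+4)}\cdot16^{-j}=2^{j(d-1)} .
\]

\emph{Step 3: sampling.} Put $h:=(2^jn)^{-1/(d+1)}$, so that $n^{-1/d}\leq h\leq2^{-j}$. Cover $X_T$ by $\lesssim n$ boxes of side $h$ in space and length $2^jh$ in time. On each box, $z_\theta$ varies by $\lesssim h$ for $\theta$ in the support of $\mu$. Since $b$ is uniform, $z_\theta$ changes sign on the box with probability $\lesssim h$.

Freezing the sign at the center of each box gives residuals of norm $\lesssim h^{3/2}$ and of size $\lesssim h\leq h^{3/2}\sqrt n$. So the family $\{\sigma_\cdot(x,t):(x,t)\in X_T\}$ is $h^{3/2}$-compressible. It has the net required by Lemma~\ref{lem:sample}, which yields the uniform error
\[
 \lesssim2^{j(d-1)/2}\,(2^jn)^{-\frac3{2(d+1)}}\,n^{-1/2}.
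\]
The exponent of $2^j$ is $(d^2-4)/(2d+2)\geq0$. The bound is therefore largest at $2^j=n^{1/d}$, where it equals $n^{-2/d}$. The error in $\norm\cdot_{1,X_T}$ is $\lesssim\norm w\,n^{-1/2}\lesssim n^{-1/(2d)}$. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first reduce both parts to an estimate on single steps.

\emph{Reduction to one step.} Set $\eta:=\eps/(2MJS)$. Suppose that, for all $k$ and all $x\in Q'$, the learned solution from $(x,t_k)$ stays within $\eps/2$ of $\Psi(\cdot;t_k,x)$ on $I_k$ and is within $\eta$ of it at $t_{k+1}$. We claim that the error on $[0,T]$ is then at most $\eps$.

Fix $x_0\in K$, and let $y_k$ be the target solution that passes through $\widehat\Phi_g(t_k;x_0)$ at time $t_k$. We show by induction that $|y_k-y_0|\leq kS\eta$ on $[t_k,T]$. Given this for $k$, we have $y_k(t_k)\in Q'$, so $|y_{k+1}-y_k|\leq\eta$ at time $t_{k+1}$. As long as $y_{k+1}$ stays within $1/M$ of $y_0$, Assumption~\ref{asm} gives $|y_{k+1}-y_k|\leq S\eta$. Then $|y_{k+1}-y_0|\leq(k+1)S\eta<1/M$, and by continuity this persists up to time $T$. The error on $I_k$ is at most $\eps/2+kS\eta\leq\eps$, as claimed.

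\emph{Part (i).} Normalizing a representing measure, write $f=\int w\,\sigma_\theta\,d\mu$ with $|w|\leq M$. The functions \eqref{eq:tests} are bounded and Lipschitz in $(x,t)$, uniformly in $\theta$, with constants $\lesssim1$. By Proposition~\ref{prop:traj}, Lemma~\ref{lem:sample} applies to each component of $w$. It gives a field $g$ of width $\lesssim n$ with
\[
 \Bigl|\int_{t_k}^t(g-f)(\Psi(s;t_k,x),s)\,ds\Bigr|\lesssim n^{-\frac{d+3}{2d}},\qquad
 \norm{g-f}_{1,X_T}\lesssim n^{-1/2}.
\]
For some $n\leq(M\log(S/\eps))^C(S/\eps)^{2d/(d+3)}$, the first bound is at most $\eta/2$ and the second at most $1$. Then $g$ is $(B+1)$-regular. Since $(B+1)\Delta\leq\frac12$, learned solutions from $Q'$ stay in $Q$ during a step. Their error $e$ satisfies
\[
 |e(t)|\leq\frac\eta2+(B+1)\int_{t_k}^t|e(s)|\,ds,
\]
so $|e|\leq\eta$ on $I_k$, and the reduction applies.

\emph{Part (ii): factoring a step map.} Multiply $f$ by a spatial cutoff supported in $Q$ and equal to one on $Q'$. This changes neither the trajectories from $K$ nor Assumption~\ref{asm}. Take $J=\lceil C_0BT/\eps\rceil$, with $C_0$ large depending on $d$. On a given step, $u_0:=\Psi(t_{k+1};t_k,\cdot)-\id$ is supported in $Q$, and
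\[
 \norm{u_0}_{C^2}\leq\eps_1:=CB\Delta\leq C\eps/C_0 .
\]
Write $e^u$ for the time-one map of an autonomous field $u$, and define fields supported in $Q$ by
\[
 \id+u_{i+1}:=e^{-u_i}\circ(\id+u_i).
\]
We have $|e^u(x)-x-u(x)|\leq\frac12\norm u_\infty\norm{Du}_\infty$. As long as $\norm{Du_i}_\infty\leq\frac12$, this and the variational equations give
\[
 \norm{u_{i+1}}_\infty\leq\norm{u_i}_\infty\norm{Du_i}_\infty,\qquad
 \norm{D^2u_{i+1}}_\infty\leq C_1\norm{D^2u_i}_\infty ,
\]
with $C_1\geq1$ depending only on $d$.

Put $q_i:=C_1^i\norm{u_i}_\infty/\eps_1$, so that $q_0\leq1$. The interpolation inequality $\norm{Du}_\infty^2\leq C\norm u_\infty\norm{D^2u}_\infty$ gives $\norm{Du_i}_\infty\leq C\eps_1q_i^{1/2}$. For $C_0$ large, induction yields $\norm{Du_i}_\infty\leq\frac12$ and $q_{i+1}\leq\frac12q_i^{3/2}$ for all $i$. Hence $q_i\leq2^{1-(3/2)^i}$, and
\begin{equation}\label{eq:newton}
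 \norm{u_i}_{C^1}\leq C\eps_1\,2^{-(3/2)^i/2},\qquad\norm{D^2u_i}_\infty\leq C_1^i\eps_1 .
\end{equation}
Let $i_*$ be the least index with $(3/2)^{i_*}\geq2\log_2n$. Then $(2C_1)^{i_*}\lesssim1$. The step map equals $e^{u_0}\circ\dots\circ e^{u_{i_*-1}}\circ(\id+u_{i_*})$. By \eqref{eq:newton}, dropping the last factor changes it by at most $C/n$.

\emph{Part (ii): the network.} Let $\chi_i$ be as in Lemma~\ref{lem:sep}, with $\rho=2^{-i}\Delta$ and $t_*=t_k+\rho/2$. These bumps have disjoint supports in $I_k$, and those with larger $i$ come first. Define
\[
 \tilde f(x,t):=\sum_{i<i_*}\chi_i(t)u_i(x)\qquad\text{for }t\in I_k .
\]
Its step map is $e^{u_0}\circ\dots\circ e^{u_{i_*-1}}$. By \eqref{eq:newton}, $\norm{\tilde f}_{1,X_T}\leq C\eps_1\Delta^{-2}\leq CB^2/\eps$. For $C_0$ large we also have $\int_{I_k}\Lip_x\tilde f\,dt\leq1$, and both $f$ and $\tilde f$ move points by at most $\eps/8$ during a step.

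Each component of $\tilde f$ is a sum of $Ji_*\lesssim1$ functions to which Lemma~\ref{lem:sep} applies. This gives $g$ of width $\lesssim n$ with $\sup_{X_T}|g-\tilde f|\lesssim n^{-2/d}$ and $\norm{g-\tilde f}_{1,X_T}\lesssim n^{-1/(2d)}$. By Gr\"onwall's inequality, solutions of $g$ and $\tilde f$ from $Q'$ differ by $\lesssim n^{-2/d}$ during a step; once this bound is below $\frac14$, they do not leave $Q$. Some $n\leq(M\log S)^CS^{d/2}$ therefore meets the requirements of the reduction and gives $\norm{g-\tilde f}_{1,X_T}\leq1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Let $\lambda'>\lambda$. Choose $\ell_0$ for which the supremum in the definition of $\lambda$ is at most $\frac12e^{\lambda'\ell_0}$. By uniform continuity of $D_xf$, there is $\rho>0$ such that $\Psi(\tau+\ell_0;\tau,\cdot)$ is $e^{\lambda'\ell_0}$-Lipschitz on every ball of radius $\rho$ centered in $\Phi(\tau;K)$, for all $\tau$. Iterating, Assumption~\ref{asm} holds on every window of length $\ell$ with $S=Ce^{\lambda'\ell}$, provided $M\geq1/\rho$. The other requirements of Theorem~\ref{thm:upper} hold with $B$ fixed and $M$ polynomial in $\ell$. Apply the theorem and let $\lambda'\downarrow\lambda$.
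\end{proof}

\subsection{Supporting lemmas for the lower bound}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:plykin}]
We modify a linear map of the torus, pass to the sphere, and remove one point. It suffices to treat $d=2$. For $d>2$, keep the other coordinates at rest, multiply $K$ by $[-1,1]^{d-2}$, and take a small ball above $U$.

\emph{Step 1: the torus.} The matrix $A=\bigl(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\bigr)$ acts on $\R^2/\Z^2$ and fixes the four half-integer points. In orthonormal eigencoordinates it reads $(u,v)\mapsto(e^\lambda u,e^{-\lambda}v)$. In such coordinates centered at each of the four points, consider the field $\beta_1(u)\beta_2(v)\partial_v$. Here $\beta_1$ and $\beta_2$ are smooth with small supports. The function $\beta_1$ is even, takes values in $[0,1]$ and equals $1$ near $0$. The function $\beta_2$ is odd, equals $v$ near $0$ and satisfies $\beta_2'\leq1$.

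Let $\tilde F$ be $A$ followed by the time-$2\lambda$ map of this field. It commutes with $z\mapsto-z$, and near each of the four points it is the homothety of ratio $e^\lambda$. Its lift to $\R^2$ multiplies $u$ by exactly $e^\lambda$. Its differential is triangular, with diagonal entries in $(0,e^\lambda]$. Hence $\norm{D\tilde F^i}\leq C(1+i)e^{\lambda i}$.

\emph{Step 2: the plane.} The quotient $\Sigma$ of the torus by $z\mapsto-z$ is a sphere. At the four branch points use the charts $z\mapsto z^2/|z|$, where $z=u+iv$. These make $\Sigma$ a smooth sphere, and $\tilde F$ descends to a smooth orientation-preserving diffeomorphism $F$. In the four charts, $F$ is again the homothety of ratio $e^\lambda$. The flat quotient metric reads $dr^2+\frac14r^2d\phi^2$ in polar coordinates there, so it is comparable with any smooth metric.

Let $D_1,\dots,D_4$ be the open discs of a small radius $\rho$ about the branch points. Each is mapped into itself by $F^{-1}$. Remove the center of $D_4$, identify the rest of $\Sigma$ with $\R^2$, and set $K:=\Sigma\setminus D_4$. Every compact subset of $\R^2$ lies in the complement of a smaller concentric disc, and that complement is compact and forward invariant. This proves (b), with the center of $D_1$ as the fixed point.

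Let $U$ be a small Euclidean disc in the annulus with radii $\rho$ and $e^\lambda\rho$ about the center of $D_1$. All its backward iterates lie in $D_1\subset K$, which is disjoint from $U$. This proves (a).

The maps $(F(sx)-F(0))/s+sF(0)$ form a smooth isotopy from $DF(0)$ to $F$, and $DF(0)$ is joined to the identity in $GL^+(2,\R)$. Run the resulting isotopy smoothly during $(\frac12,1)$. Its generating field, extended periodically, is $f_0$.

\emph{Step 3: expansion.} On $U$, a branch of $u$ is smooth with nonzero gradient. After rotating the Euclidean coordinates and shrinking $U$, we have $|\partial_1u|\geq c$ there.

Forward orbits of $U$ avoid all four discs. For a point of $\R^2$ lying above such an orbit, the projection to $\Sigma$ preserves its distance to every point within $\rho$ of it. Take $U$ and $c_0$ so small that, under the hypothesis of (c), the flat distance between $F^ix$ and $F^ix'$ is at most $\rho/\Lip\tilde F$ for $0\leq i\leq m$. Choose nearby lifts $z,z'$ of $x,x'$. By induction on $i$, that distance equals $|\tilde F^iz-\tilde F^iz'|$. Therefore
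\[
 c\,e^{\lambda m}|x-x'|\leq e^{\lambda m}|u(z)-u(z')|\leq|\tilde F^mz-\tilde F^mz'|\leq C\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
For type $C^r$, take all signed sums of $c\eta^{-d/r}$ disjoint bumps of height $\eta$ and radius $C\eta^{1/r}$. For type $\Bs$, let $\mathcal C$ be the set of smooth $h$ supported in $\{|x|<2\}$ with $\norm h_*\leq1$. This set is convex and symmetric.

\emph{Step 1: localizing a neuron.} Let $\sigma^\rho$ be the convolution of the ReLU with a fixed even mollifier, rescaled to $[-\rho,\rho]$. Then $|\sigma^\rho-\sigma|\leq\rho$, and $\sigma^{\rho/2}-\sigma^\rho=\rho\,\phi(\cdot/\rho)$ for a fixed $\phi\in C_c^\infty(\R)$. Let $\beta$ be a cutoff supported in $\{|x|<2\}$ and equal to one on the unit ball. For $|\omega|=1$, $|b|\leq2$ and $\rho\leq1$, consider
\[
 \chi_0(t)\,\beta(x)\,\phi\bigl((\omega\cdot x+b)/\rho\bigr).
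\]
Use as variables $(\omega\cdot x+b)/\rho$, the component of $x$ orthogonal to $\omega$, and $t$. In these variables the function has uniformly bounded support and derivatives. By Lemma~\ref{lem:ridge} and the substitution rule, its Barron norm in $(x,t)$ is at most $C/\rho$.

Lemma~\ref{lem:ridge} also bounds the Barron norm of $\chi_0\beta\,\sigma^1(\omega\cdot x+b)$. Summing over dyadic $\rho$, we find for small dyadic $\delta$ that
\begin{equation}\label{eq:local}
 \norm{\beta(x)\,\sigma^\delta(\omega\cdot x+b)}_*\leq C\log(1/\delta).
\end{equation}

\emph{Step 2: a large separated set.} Siegel and Xu \cite{SX} proved the following for $d\geq2$. In $L^2$ of the unit ball, the closed symmetric convex hull of $\{\sigma(\omega\cdot x+b):|\omega|=1,\ |b|\leq2\}$ cannot be covered by $2^m$ balls of radius $cm^{-1/2-3/(2d)}$.

The hull therefore contains $\exp(c\delta^{-\kappa})$ finite combinations at mutual uniform distances at least $3\delta$ on the unit ball. Replace $\sigma$ by $\sigma^\delta$, multiply by $\beta$, and divide by the bound \eqref{eq:local}. If $\mathcal N(\eta)$ is the largest size of a subset of $\mathcal C$ that is $\eta$-separated in the uniform norm, we obtain
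\[
 \log\mathcal N(\eta)\geq\eta^{-\kappa}\log^{-C}(1/\eta)\qquad\text{for small }\eta .
\]

\emph{Step 3: making the functions small.} Define $\mathcal N_0(\eta)$ in the same way, with the additional condition $\norm h_\infty\leq2\eta$. By scaling, $\mathcal N_0$ is nonincreasing. A maximal $2\eta$-separated set is a $2\eta$-net of $\mathcal C$. For $h$ within $2\eta$ of a net point $h_0$, the function $(h-h_0)/2$ lies in $\mathcal C$ and has uniform norm at most $\eta$. Thus $\mathcal N(\eta)\leq\mathcal N(2\eta)\,\mathcal N_0(\eta/2)$. Since $\mathcal N(\eta)=1$ for $\eta>2$, iteration gives $\mathcal N(\eta)\leq\mathcal N_0(\eta/2)^{C\log(1/\eta)}$. Together with Step 2, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Classify a composite by its activation, the widths of its pieces, the integers $\lceil m\tau_k\rceil$ for its switch times $\tau_k$, and the integer parts of the components of $mg$ on the grid $X_\ell\cap m^{-1}\Z^{d+1}$. We take the windows closed on the left, so the integers $\lceil m\tau_k\rceil$ determine which piece is active at each grid point.

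Outside at most $P$ time intervals of length $1/m$, two fields of one class differ on $Q$ by at most $C\Lambda/m$, by the Lipschitz bound. On those intervals they differ by at most $2\Lambda$. This gives the integral estimate.

There are at most $(2\ell m)^{CP}$ choices of activation, widths and rounded switch times. Fix one. The grid data are then determined by the signs of $g_i(y)-j/m$, for components $i$, grid points $y$ and integers $|j|\leq m\Lambda$. We use Warren's bound \cite{Warren} in the following standard form: $q$ real polynomials of degree at most $D$ in $p$ variables have at most $(CqD)^p$ sign patterns, zeros included. Here $p\leq Pd(d+3)$.

For the ReLU, apply the bound first to the pre-activations at the grid points, which are linear in the parameters. Once their signs are fixed, the values $g_i(y)$ are quadratic in the parameters, and we apply it again.

For $\tanh$, we follow \cite{BW} and replace each inner weight $a$ by the variable $e^{2a/m}$ and each bias $b$ by $e^{2b}$. At a grid point, a neuron equals $(Y-1)/(Y+1)$, where $Y$ is a Laurent monomial of degree at most $Cm\ell$ in these positive variables. Clearing the positive denominators gives polynomials of degree at most $CPm\ell$.

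In both cases the number of patterns is at most $(2P\Lambda\ell m)^{CP}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We place one displacement for each scale $e^{-j}$ in its own ball, and choose it so that no small network reproduces its effect.

\emph{Step 1: the candidates.} Let $\chi$ be the $1$-periodic extension of $\chi_0$ and $\mathbf e_1$ the first coordinate vector. For $j\geq j_0$, with $j_0$ large, choose disjoint balls $U_j\subset U$ of radius $2j^{-2}$ and center $x_j$. Apply Lemma~\ref{lem:pack} with $\eta=2j^{A+1}e^{-j}$, and replace each function $h$ by $j^{-A}h(j^2(\cdot-x_j))$. For a large fixed $A$, this gives families $\mathcal H_j$ of functions supported in $U_j$ with
\[
 \norm h_*\leq j^{-2},\qquad\norm h_\infty\leq4je^{-j},\qquad\norm{h-h'}_\infty\geq2je^{-j}\ \ (h\neq h'),\qquad
 \log|\mathcal H_j|\geq j^{-C_2}e^{\kappa j}.
\]
Let $G_h$ be the time-one map of $h\mathbf e_1$. It preserves $U_j$, changes only the first coordinate, and differs from $\id+h\mathbf e_1$ by at most $\Lip(h)\norm h_\infty$. For $j_0$ large, therefore,
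\begin{equation}\label{eq:sepmaps}
 \sup_{U_j}|G_h-G_{h'}|\geq je^{-j}\qquad\text{for distinct }h,h'\in\mathcal H_j .
\end{equation}
The target will be
\[
 f(x,t):=f_0(x,t)+\chi(t)H(x)\mathbf e_1,\qquad H:=\sum_{j\geq j_0}h_j,\qquad h_j\in\mathcal H_j .
\]

\emph{Step 2: properties common to all choices.} The period map is $F\circ G_H$, and $G_H$ preserves $K$ and $U$. So the reachable tube is bounded independently of $H$, and we fix $Q$ accordingly. By Lemma~\ref{lem:plykin}(a), an orbit of the period map visits $U$ at most once. By (b), it follows that $\norm{D_x\Psi(t;s,\cdot)}\leq C(1+t-s)^2e^{\lambda(t-s)}$ on the convex set $Q$, which proves (i). The fixed point in (b) lies outside $U$, where $H$ and its gradient vanish. Hence the Lyapunov exponent equals $\lambda$.

Since $\sum_j\norm{h_j}_*<\infty$, the target is of type $C^r$ in the first case. In the second case, cut off $f_0$ in space and use a periodic partition of unity in time. On $X_\ell$, the field $f(\cdot,\tau+\cdot)$ is then a sum of $O(1+\ell)$ time translates, by $O(1+\ell)$, of fixed functions of finite Barron norm on $\R^{d+1}$. Its Barron norm is $O((1+\ell)^2)$, so the target is of type $\Bs$. A final cutoff outside a neighborhood of $Q$ makes $f$ globally Lipschitz and affects none of the assertions.

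For $h\in\mathcal H_j$ and $x\in U_j$, let $y_{h,x}(t)$, $t\geq-1$, solve $\dot y=f_0+\chi h\mathbf e_1$ with $y(0)=x$. By (a), this solution does not depend on $h$ for $t\leq0$, and $y_{h,x}(i)=F^iG_h(x)$ for integers $i\geq1$. If $h=h_j$, it also solves the target equation, whatever the other summands of $H$ are. In that case, for each integer $k\geq0$, the curve $y_{h,x}(\cdot-k)$ agrees with the target trajectory from $F^{-k}x\in K$ at all times $t\geq\max(0,k-1)$.

\emph{Step 3: easy displacements.} Put
\[
 \eps_0:=\tfrac13\min(c_0,1),\qquad\eps_{j,\ell}:=\min(\eps_0,e^{\lambda\ell-j}),\qquad n_j:=j^{-C_2-2}e^{\kappa j}.
\]
Call $h\in\mathcal H_j$ \emph{easy} if there are integers $2\leq\ell\leq j$ and $P,\Lambda\geq1$ with $P\Lambda\leq n_j$, a phase $\vartheta\in[0,1)$, and a field $g$ as in Lemma~\ref{lem:count}, such that
\[
 \bigl|\widehat\Phi_g(s;y_{h,x}(-\vartheta))-y_{h,x}(s-\vartheta)\bigr|\leq\eps_{j,\ell}\qquad\text{for all }x\in U_j,\ s\in[0,\ell].
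\]
Here $\widehat\Phi_g$ is the predicted-IC flow. For each easy $h$ fix such data, and set $m:=\lceil e^{C_3\Lambda j}\rceil$, with $C_3$ a large constant. Label $h$ by $\ell$, $P$, $\Lambda$, $\lfloor m\vartheta\rfloor$ and the class of $g$ in Lemma~\ref{lem:count}.

Suppose that $h$ and $h'$ have the same label, with phases $\vartheta$ and $\vartheta'$, and let $x\in U_j$. The two learned solutions stay in $Q$ and start within $C/m$ of each other. By Gr\"onwall's inequality they differ by at most $Ce^{\Lambda\ell}\Lambda(\ell+P)/m$. Evaluate them at $s=i+\vartheta$, and use $|\vartheta-\vartheta'|\leq1/m$ and the bounded speed of the target. Since $\ell\leq j$, $P\leq e^{\kappa j}$ and $\eps_{j,\ell}\geq\eps_0e^{-j}$, a large $C_3$ gives
\[
 |F^iG_h(x)-F^iG_{h'}(x)|\leq3\eps_{j,\ell}\leq c_0\qquad\text{for }1\leq i\leq\ell-1 .
\]
Lemma~\ref{lem:plykin}(c) now yields $|G_h(x)-G_{h'}(x)|\leq C\eps_{j,\ell}e^{-\lambda\ell}\leq Ce^{-j}$. For $j_0$ large, \eqref{eq:sepmaps} forces $h=h'$.

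By Lemma~\ref{lem:count}, each triple $(\ell,P,\Lambda)$ accounts for at most $e^{CP\Lambda j}$ labels. So at most $jn_j^2e^{Cjn_j}$ elements of $\mathcal H_j$ are easy. Since $\log|\mathcal H_j|\geq j^2n_j$, this is less than $|\mathcal H_j|$ when $j_0$ is large. For each $j\geq j_0$, choose $h_j$ that is not easy.

\emph{Step 4: conclusion.} Suppose that a network, or a predicted-IC composite, of total width $P$ has $\Lambda$-regular pieces and error at most $\eps\leq\eps_0$ on $[\tau,\tau+\ell]$, where $\ell\geq2$. Set
\[
 \vartheta:=\lceil\tau\rceil-\tau,\qquad j:=\bigl\lfloor\lambda\lfloor\ell\rfloor+\log(1/\eps)\bigr\rfloor .
\]
Then $\lfloor\ell\rfloor\leq j$, because $\lambda>1$, and $\eps\leq\eps_{j,\lfloor\ell\rfloor}$. If $j\geq j_0$ and $P\lceil\Lambda\rceil\leq n_j$, the restriction of the model to $[0,\lfloor\ell\rfloor]$ would show that $h_j$ is easy, by Step 2. Hence $P\lceil\Lambda\rceil>n_j$, which is \eqref{eq:lower}. If $j<j_0$, then \eqref{eq:lower} holds for small $c$, since $P\geq1$. This proves (ii) and (iii). \qed

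\subsection{Proofs of Corollaries~\ref{cor:budget} and~\ref{cor:count}}\label{app:resets}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
For the first assertion, apply Theorem~\ref{thm:upper}(i) on windows of length one. For the upper bound in the second, apply it on $N$ windows of length $\bar\ell:=T/N$, with $S$ from Theorem~\ref{thm:lower}(i) and $M$ polynomial in $\bar\ell$.

For the lower bound, let the windows have lengths $\ell_k$, and put $s_k:=\ell_k-\bar\ell+1$. Then $\sum_ks_k=N$. If $s_k\geq0$, then $\ell_k\geq2$, and \eqref{eq:lower} shows that window $k$ has width at least
\[
 c\,e^{\kappa\lambda s_k}(1+s_k)^{-C}Z^\kappa\log^{-C}Z\geq c's_kZ^\kappa\log^{-C}Z .
\]
The nonnegative $s_k$ sum to at least $N$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Fix $\gamma>\kappa\lambda$. By Corollary~\ref{cor:upper}, for large $P$ every starting time admits a network of width at most $P$ that meets the tolerance for a duration $\gamma^{-1}\log P$. This proves \eqref{eq:count}. Conversely, for the targets of Theorem~\ref{thm:lower}, estimate \eqref{eq:lower} shows that every window of width at most $P$ that meets the tolerance has length at most $(1+o(1))\log P/(\kappa\lambda)$. The lengths sum to $T$, which gives the lower bound.
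\end{proof}

\end{document}
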